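# A Short Proof of Identifiability via Data-Stitching: One Residual, Two Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Insurers that are paid according to the diagnoses they report have a reason to report too many, and auditors rarely observe the true diagnoses. Zapzalka, Mittal, Wiens, and Makar (2026) showed that the misreporting rate is nevertheless identifiable from two datasets, one free of downcoding and one free of upcoding. Their proof expands the bias of a nominal causal effect, factors it with Bayes' rule, and matches two latent effects to observable ones. We prove the same theorem, under the same assumptions, without these steps. The proof studies a single variable: the gap between the outcome predicted for a true case and the outcome observed. The numerator and denominator of the identification formula are the averages of this residual over reported positives and reported negatives. The residual averages to zero over true cases, so the ratio is the fraction of reported positives that are false.

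## 1. Introduction

Payment models that depend on reported features invite the reporting party, or agent, to misstate them. In Medicare Advantage (MA), the concern is upcoding: recording a diagnosis that a beneficiary does not have. Traditional Medicare (TM) is an imperfect benchmark, because it may downcode by omitting diagnoses that beneficiaries do have.

Zapzalka et al. (2026) turn these opposite errors into an identification strategy called data-stitching. Positive reports from TM and negative reports from MA can both be trusted. Together they reveal how a true diagnosis affects a downstream variable, or anchor, such as a prescription. The main theorem of that paper, its Theorem 1, writes the misreporting rate as $(\tau'-\tau)/\delta'$, a combination of three covariate-adjusted effects.

The original proof treats these effects separately and connects them through two further, latent effects. We show that $\tau'-\tau$ and $\delta'$ are averages of one and the same variable. The theorem then follows by evaluating one identity at the two possible reports.

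We make three contributions: **(1)** a self-contained proof of the theorem at full strength, with no auxiliary lemmas (Appendix A.1); **(2)** an equivalent formula that involves only one regression; and **(3)** as a by-product, the exact bias of that formula when the audited agent also downcodes.

### Generalizable Insights about Machine Learning in the Context of Healthcare

The proof reads an audit as a measurement of missing treatment. Predict how much treatment each beneficiary would receive if the diagnosis were real, and subtract what was received. True cases have no shortfall on average. False cases have the same average shortfall as beneficiaries who were never coded. Comparing the shortfalls of the coded and uncoded groups therefore gives the share of false codes.

## 2. Related Work

**Misreporting Detection.** Zapzalka et al. (2025) identify the misreporting rate when a correctly reported reference dataset is available. They also observe that, in their model, upcoded records are a random sample of the true negatives. Zapzalka et al. (2026) replace the reference dataset by stitching and reuse the earlier bias decomposition. Theirs is the only previous proof of the theorem that we know. The model, the theorem, and the stitching idea all come from these two papers.

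**Prevalence Estimation.** Recovering a mixture weight from a ratio of mean differences is classical (Gart and Buck, 1966; Rogan and Gladen, 1978). Vaz et al. (2019) develop this ratio estimator for any statistic whose distribution given the label is the same in both populations. The last step of our proof is the same elementary mixture calculation. Their invariance hypothesis can fail here, since true cases may have different covariates under the two agents. Section 5.2 gives an example.

**Regression Adjustment.** Fitting a regression in one group and averaging its residuals in another goes back to Peters (1941) and Belson (1956). Our contribution is to notice that the data-stitching formula is exactly a ratio of two such averages, and that this makes the bias decomposition unnecessary.

## 3. Preliminaries

### 3.1. Setup

We use the model of Zapzalka et al. (2026). The theorem concerns one feature at a time, so we drop the feature index. Let $A$ be the agent, $X^*\in\{0,1\}$ the true feature, $X\in\{0,1\}$ its report, $C$ the covariates, and $Y$ the anchor. Let $Y(x)$ be the potential outcome when $X^*$ is set to $x$; these outcomes have finite means. We write $P_a$ and $\mathbb E_a$ for probability and expectation given $A=a$. A quantity is *identifiable* if the law of $(A,C,X,Y)$ determines it.

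**Definition 1 (Misreporting Rate)** $\mathrm{MR}(a)=P_a(X^*=0\mid X=1)$.

The theorem covers three causal graphs, Figures 1a, 1c, and 1d of the source paper. They model observed confounding, additional confounding between $A$ and $X^*$, and several features with separate anchors. In each, the parents of $X$ are $A$ and $X^*$, and neither $C$ nor $Y$ descends from $X$. A node is independent of its non-descendants given its parents, so

$$X\perp (C,Y)\mid X^*,A. \tag{1}$$

The original proof also uses this property, in two parts: once for $Y$ and once for $C$. We allow any distribution satisfying (1), which handles the three graphs together.

### 3.2. Assumptions

We keep the original numbering.

**Assumption 1 (Directional Misreporting)** *Each agent $a$ either does not downcode, meaning $P_a(X=1\mid X^*=1)=1$, or does not upcode, meaning $P_a(X=0\mid X^*=0)=1$.*

**Assumption 2 (Useful Modifications)** *An agent acts only by misreporting $X^*$ or by intervening on $X^*$ or its ancestors.*

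**Assumption 3 (Overlap)** *$P_a(X^*=x\mid C=c)>0$ and $P_a(X=x\mid C=c)>0$ for all $a,x,c$.*

**Assumption 4 (Consistency)** *$Y=Y(x)$ whenever $X^*=x$.*

**Assumption 5 (No Unmeasured Confounding)** *$(Y(0),Y(1))\perp X^*\mid C$.*

**Assumption 6 (Invariance)** *For each $x$ and $c$, the mean $\mu_x(c):=\mathbb E_a[Y(x)\mid C=c]$ does not depend on $a$.*

As in the original proof, Assumption 5 is applied under each $P_a$. Remark 1 in Appendix A.1 covers the reading in which it is imposed on the pooled population.

### 3.3. Prior work: Zapzalka et al. (2026)

Fix an agent $\overline a$ that does not downcode and an agent $\underline a$ that does not upcode. The source paper defines a nominal effect and two stitched effects:

$$
\begin{aligned}
\tau&:=\int\big(\mathbb E_{\overline a}[Y\mid X=1,C=c]-\mathbb E_{\overline a}[Y\mid X=0,C=c]\big)\,P_{\overline a}(dc\mid X=1),\\
\tau'&:=\int\big(\mathbb E_{\underline a}[Y(1)\mid C=c]-\mathbb E_{\overline a}[Y(0)\mid C=c]\big)\,P_{\overline a}(dc\mid X=1),\\
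\delta'&:=\int\big(\mathbb E_{\underline a}[Y(1)\mid C=c]-\mathbb E_{\overline a}[Y(0)\mid C=c]\big)\,P_{\overline a}(dc\mid X=0).
\end{aligned}
$$

These definitions presuppose that the covariate values of $\overline a$ also occur under $\underline a$. For general $C$, this means that covariate sets of probability zero under $\underline a$ have probability zero under $\overline a$. Identities between conditional expectations are understood almost surely.

## 4. Methods

Our approach replaces the three effects by one observable variable. Regress the anchor on the covariates among the reported positives of $\underline a$, and define the *stitched residual* of a record as

$$R:=m(C)-Y,\qquad\text{where}\quad m(c):=\mathbb E_{\underline a}[Y\mid X=1,C=c]. \tag{2}$$

**Theorem 1 (Identifiability via data-stitching)** *Suppose that (1) and Assumptions 1–6 hold, that $\overline a$ does not downcode, and that $\underline a$ does not upcode. If $\delta'\ne0$, then $\mathrm{MR}(\overline a)$ is identifiable, and*

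$$\mathrm{MR}(\overline a)=\frac{\tau'-\tau}{\delta'}=\frac{\mathbb E_{\overline a}[R\mid X=1]}{\mathbb E_{\overline a}[R\mid X=0]}. \tag{3}$$

Identifiability and the first equality are the theorem of Zapzalka et al. (2026). The second equality is what shortens the proof (Appendix A.1). The residual has mean zero among true positives and some mean $\kappa$ among true negatives, and by (1) neither mean depends on the report. Hence

$$\mathbb E_{\overline a}[R\mid X=x]=\kappa\,P_{\overline a}(X^*=0\mid X=x),\qquad x\in\{0,1\}. \tag{4}$$

The probability on the right is the misreporting rate when $x=1$, and it is one when $x=0$.

### 4.1. Identification Limits and Two-Sided Misreporting

Identity (4) holds whichever way $\overline a$ misreports. It therefore gives an exact account of one violation that Zapzalka et al. (2026, Appendix C.3) study by simulation.

**Proposition 1 (Bias from downcoding)** *Suppose that (1) and Assumptions 2–6 hold and that $\underline a$ does not upcode. Let $\overline a$ misreport in either direction, and put $v=P_{\overline a}(X^*=1\mid X=0)$. If $\mathbb E_{\overline a}[R\mid X=0]\neq0$, then*

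$$\frac{\mathbb E_{\overline a}[R\mid X=1]}{\mathbb E_{\overline a}[R\mid X=0]}=\frac{\mathrm{MR}(\overline a)}{1-v}.$$

The proof is in Appendix A.2. In particular, the ratio remains an upper bound on the misreporting rate when the audited agent misses some true diagnoses.

## 5. Comparative Analysis

We first compare the two proofs, and then check the residual formula on an exact example.

### 5.1. The Baseline Proof

The original proof (Zapzalka et al., 2026, Appendices A.1–A.3) introduces two latent estimands: the true effect $\tau^*$ among reported positives and the true effect $\delta^*$ among misreported records. It then proceeds in four stages.

| Stage of the original proof | In the present proof |
|---|---|
| Expand $\tau$ into four integrals using $P_{\overline a}(X^*=0\mid X=1,C=c)$, and regroup them as $\tau^*$ minus a bias (Lemma 1) | Not needed |
| Reweight the bias by Bayes' rule to obtain $\mathrm{MR}\cdot\delta^*$ (Lemma 1) | Not needed |
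| Identify the potential-outcome means from the trusted reports (Lemma 2) | Retained, and proved in (5)–(6) |
| Prove $\tau^*=\tau'$ and $\delta^*=\delta'$, the latter by a calculation with covariate distributions | Not needed |

The three omitted stages are replaced by one cancellation and identity (4). The saving comes from the order of operations. The original proof separates true from false reports within each covariate stratum. The mixing weights then vary with $c$ and must be recombined into a single rate. We absorb the covariates into $R$ first. Only one mixing weight remains, and it is the misreporting rate itself.

### 5.2. An Exact Example

Let $C$ and $Y$ be binary, with $\mu_0(c)=0.1+0.2c$ and $\mu_1(c)=0.5+0.4c$. Let half of each population be true cases.

- Under $\overline a$, the probability of $C=1$ is $3/4$ for true positives and $1/4$ for true negatives. A random quarter of the true negatives are upcoded, so $\mathrm{MR}(\overline a)=0.2$.
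- Under $\underline a$, the covariate is a fair coin independent of $X^*$. A random tenth of the true positives are downcoded.

Then $P_{\overline a}(C=1\mid X=1)=0.65$, and

$$\frac{\mathbb E_{\overline a}[R\mid X=1]}{\mathbb E_{\overline a}[R\mid X=0]}=\frac{0.76-0.67}{0.60-0.15}=0.2 .$$

The classical ratio applied to $Y$ itself, with the two trusted groups as labeled data, gives $(0.70-0.67)/(0.70-0.15)\approx0.055$. Centering at $m(C)$ is what makes the mixture calculation valid across the two populations.

## 6. Discussion

We have shown that the data-stitching formula is a ratio of two mean residuals, and that in this form it follows from one conditional-mean identity. The argument allows arbitrary covariates, heterogeneous effects, and non-binary anchors. It also shows that the only regression needed is the one on the reported positives of $\underline a$.

**Limitations.** We simplify the proof but retain the model's substantive assumptions. In particular, (1) rules out upcoding that targets true negatives according to their covariates or anchors. Our statements concern population quantities, and we do not address finite-sample behavior or the separate sensitivity bounds of Zapzalka et al. (2026).

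## Appendix A. Proofs for Theoretical Results

### A.1. Proof for Theorem 1

**Theorem 1 (Restated)** *Suppose that (1) and Assumptions 1–6 hold, that $\overline a$ does not downcode, and that $\underline a$ does not upcode. If $\delta'\ne0$, then $\mathrm{MR}(\overline a)$ is identifiable, and*

$$\mathrm{MR}(\overline a)=\frac{\tau'-\tau}{\delta'}=\frac{\mathbb E_{\overline a}[R\mid X=1]}{\mathbb E_{\overline a}[R\mid X=0]}.$$

**Proof** By (1) and then Assumptions 4–6, both agents satisfy

$$\mathbb E_a[Y\mid X,X^*=x,C]=\mathbb E_a[Y\mid X^*=x,C]=\mu_x(C). \tag{5}$$

The report $X=1$ forces $X^*=1$ under $\underline a$, and the report $X=0$ forces $X^*=0$ under $\overline a$. Both reports have positive probability given $C$ by Assumption 3, so (5) yields

$$\mu_1(C)=\mathbb E_{\underline a}[Y\mid X=1,C],\qquad \mu_0(C)=\mathbb E_{\overline a}[Y\mid X=0,C]. \tag{6}$$

In particular, $R=\mu_1(C)-Y$.

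Substitute (6) into the definitions of $\tau$, $\tau'$, and $\delta'$. The $\mu_0$ terms cancel in $\tau'-\tau$. Thus $\tau'-\tau$ and $\delta'$ are, respectively, the cases $x=1$ and $x=0$ of

$$\int\big(\mu_1(c)-\mathbb E_{\overline a}[Y\mid X=x,C=c]\big)\,P_{\overline a}(dc\mid X=x)=\mathbb E_{\overline a}[R\mid X=x].$$

Since $R$ is a function of $(C,Y)$, (1) shows that $\mathbb E_{\overline a}[R\mid X,X^*]$ depends only on $X^*$. By (5), it vanishes when $X^*=1$. Hence, for a constant $\kappa$,

$$\mathbb E_{\overline a}[R\mid X,X^*]=\kappa\,(1-X^*). \tag{7}$$

Averaging (7) over the group $X=0$, where $X^*=0$, gives $\delta'=\kappa$. Averaging it over the group $X=1$ gives $\tau'-\tau=\kappa\,\mathrm{MR}(\overline a)$. Dividing proves the formula. By (2), its right-hand side depends only on the law of $(A,C,X,Y)$, so $\mathrm{MR}(\overline a)$ is identifiable. ∎

**Remark 1** Suppose Assumption 5 is imposed only on the pooled population. In the three graphs, the anchor's parents are $X^*$ and $C$, so $Y\perp A\mid X^*,C$. Then

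$$\mathbb E_a[Y\mid X^*=x,C]=\mathbb E[Y\mid X^*=x,C]=\mathbb E[Y(x)\mid C]=\mu_x(C),$$

where the second equality uses Assumptions 4–5 and the third uses Assumption 6. So (5) still holds, and the proof is unchanged.

### A.2. Proof for Proposition 1

**Proof** Equation (5), the first half of (6), and equation (7) were derived without using the direction in which $\overline a$ misreports. Averaging (7) over the two reports gives $\mathbb E_{\overline a}[R\mid X=1]=\kappa\,\mathrm{MR}(\overline a)$ and $\mathbb E_{\overline a}[R\mid X=0]=\kappa(1-v)$. The latter is nonzero by hypothesis, and division gives the claim. ∎
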